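# On the Stable Rank of Quantized Embeddings: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-precision training of Large Language Models (LLMs) distorts the spectra of embeddings and gradients. The main theorem of Huang et al. (2026) asserts that uniform quantization strictly increases the stable rank of every matrix with a power-law spectrum. We show that this is false as stated, and prove a high-probability version in the independent-noise model of their analysis. When the power-law head is long, the proof needs only the triangle inequality and two scalar tail bounds, and it yields an increase by a constant factor. A second argument determines the exact range of validity. For head length $r$, decay exponent $\alpha$ and aspect ratio $c\le1$, the increase is guaranteed if and only if $r^\alpha>(1+\sqrt c)^2$. In particular, it is guaranteed for every $r\ge4$.

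## 1 Introduction

Four-bit formats reduce the cost of training LLMs, but their rounding errors are large enough to reshape a spectrum. Small singular values are observed to suffer the most [2]. Huang et al. [1] measure this flattening by the stable rank $S_r(A)=\|A\|_F^2/\|A\|_2^2$. They consider a matrix $A$ whose singular values decay like $k^{-\alpha/2}$ up to an index $r$ and are flat afterwards. Their main result [1, Theorem 4.7] states that its quantization $\tilde A$ satisfies
$$S_r(\tilde A)>S_r(A).\tag{$*$}$$

**This statement is false as written, so we cannot prove it in that form.** Rounding to the nearest grid point can erase the spectral tail and lower the stable rank. The analysis in [1] treats the errors as independent centered noise, and we adopt that model. Even there, $(*)$ can fail with positive probability, and for a very short head it can fail with probability tending to one. We prove $(*)$ with high probability for all parameters at which the model guarantees it.

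**Contribution 1:** We give a short, elementary proof for all sufficiently large $r$ (Theorem 4.4 and Corollary 4.5). This includes the limit $r\to\infty$ in which [1] derives flattening. The key observation is that the step size is proportional to the largest entry, so the noise adds at least a *fixed fraction* to $\|A\|_F^2$. With that much room, the bound $\|\tilde A\|_2\le\|A\|_2+\|\tilde A-A\|_2$ suffices. The proof uses neither matrix Bernstein nor perturbation bounds for the remaining singular values. It also applies directly to Zipfian embeddings, without the Stieltjes transforms and the BBP transition of [1].

**Contribution 2:** We settle the finitely many remaining values of $r$ (Theorem 4.7). The threshold is
$$r^\alpha>(1+\sqrt c)^2.$$
This refinement is short but not elementary, since it uses two general Gaussian comparison inequalities.

We know of no earlier valid proof of a form of $(*)$, and we use no lemma of [1]. Section 2 lists the tools. Section 3 treats token embeddings, and Section 4 states the main results. Section 5 gives the counterexamples, and Section 6 concludes. Related work and all proofs are in the appendices. The elementary proof is Appendix C.

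## 2 Preliminaries

### 2.1 Asymptotic Notations

Matrices are real and of size $m\times n$ with $m\le n$, after transposing if necessary. Their singular values are $\sigma_1\ge\dots\ge\sigma_m$. We have $S_r(A)\le\operatorname{rank}A$, and the subscript in $S_r$ is unrelated to the head length.

Asymptotic statements concern sequences with $m\to\infty$. We write $a\sim b$ when $a/b\to1$. An event holds *with high probability* if its probability tends to $1$.

### 2.2 Tools for Bounding Spectral Norms

Apart from Chebyshev's inequality, the elementary proof cites one result.

**Theorem 2.1 (Hoeffding [4]).** *Let $\xi_i$ be independent centered variables with values in intervals of lengths $\ell_i$. For $u>0$,*
$$P\Big(\sum_i\xi_i\ge u\Big)\le\exp\Big(-2u^2\Big/\sum_i\ell_i^2\Big).$$

The next three results are needed only for the exact threshold in Section 4.4.

**Theorem 2.2 (Sudakov–Fernique, in Vitale's form [5]).** *Let $(X_z)$ and $(Y_z)$ be centered Gaussian processes with continuous paths on a compact metric space. Suppose that $\mathbb E(X_z-X_{z'})^2\le\mathbb E(Y_z-Y_{z'})^2$ for all $z,z'$. Then every continuous deterministic function $a$ satisfies*
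$$\mathbb E\max_z\,(a(z)+X_z)\le\mathbb E\max_z\,(a(z)+Y_z).$$

**Theorem 2.3 (Tropp [6, Corollary 1.4], for independent entries).** *Let $A$ be fixed. Let $E$ have independent centered entries of variance $B$ and absolute value at most $R$. Let $G$ have independent standard Gaussian entries. For $u>0$, with probability at least $1-(m+n)e^{-u}$,*
$$\|A+E\|_2\le\mathbb E\|A+\sqrt B\,G\|_2+\sqrt{2u\big(B+\tfrac13R\sqrt B\,\mathbb E\|G\|_2\big)}+\tfrac13Ru.$$

**Theorem 2.4 (Yin, Bai and Krishnaiah [7]).** *Let the entries of $E$ be i.i.d. with a fixed bounded centered law of variance $B>0$. If $m/n\to c>0$, then $\|E\|_2/\sqrt{Bn}\to1+\sqrt c$ in probability.*

## 3 Low Stable Rank of Language Model Embeddings

Our argument only needs the stable rank to be small compared with the dimension. For token embeddings, one frequent token ensures this. The observation is essentially that of Davis and Drusvyatskiy [8], and Appendix B contains the proof.

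**Lemma 3.1.** *Let $v_1,\dots,v_V\in\mathbb R^d$ be unit vectors. Let $\mathbf X\in\mathbb R^{d\times N}$ have independent columns, each equal to $v_k$ with probability $p_k$, where $p_1>0$. With probability at least $1-4/(Np_1)$,*
$$S_r(\mathbf X)\le2/p_1.$$

Under Zipf's law, $p_k$ is proportional to $k^{-\alpha}$ with $\alpha>1$, so $p_1\ge1/\zeta(\alpha)$. The bound is then independent of $d$, $N$ and $V$. No orthogonality assumption is required.

## 4 Quantization Noise Increases Stable Rank

The results of Sections 4.2 and 4.3 are proved in Appendix C, and those of Section 4.4 in Appendix D.

### 4.1 Problem Setup and Assumptions

The spectral assumption is that of [1].

**Assumption 4.1.** *For a fixed $\alpha>1$ and a scale $\mu>0$,*
$$\sigma_k(A)\sim\mu\,\min(k,r)^{-\alpha/2}.$$
*The positive integer $r$ is fixed or tends to infinity. In the latter case we read $r^\alpha$ as $\infty$.*

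All statements are scale invariant, so $\mu$ may depend on $m$. Our proofs use the assumption only for fixed $k$, while our counterexamples satisfy it uniformly in $k$. For each fixed $k\le r$, it implies
$$S_r(A)\le k+m\,\frac{\sigma_k^2}{\sigma_1^2}=(k^{-\alpha}+o(1))\,m.\tag{1}$$

Fix an integer $L\ge1$, for example $L=7$ for four bits. For $A\ne0$, put $a_{\max}=\max_{i,j}|a_{ij}|$ and $s=a_{\max}/L$. The quantizer in [1] is $Q_s(a)=s\cdot\operatorname{round}(a/s)$, and its error is modeled as follows.

**Assumption 4.2.** *We have $\tilde A=A+E$. Given $A$, the entries $e_{ij}$ are independent and centered, with $|e_{ij}|\le s/2$ and variance $B=\kappa s^2$. The constant $\kappa\in(0,1/4]$ is fixed.*

The mean and variance are as in [1, Assumption 4.2], and $s/2$ is the largest possible rounding error. Independence is assumed in [1, Lemma 4.3 and Theorem 4.4]. We make explicit that it holds given $A$. Subtractive dithering realizes this model exactly, with uniform errors and $\kappa=1/12$ [9].

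Since $\|A\|_F^2\le mn\,a_{\max}^2=mnL^2s^2$, the relative energy of the noise has a lower bound independent of the dimensions:
$$\Delta\triangleq\frac{Bmn}{\|A\|_F^2}\ \ge\ \gamma\triangleq\frac{\kappa}{L^2}.\tag{2}$$

### 4.2 Bounding the Energy and the Spectral Norm of Noise

**Lemma 4.3.** *Under Assumption 4.2, for every $\varepsilon>0$,*
$$\text{(a)}\quad P\left(\left|\frac{\|\tilde A\|_F^2}{\|A\|_F^2}-(1+\Delta)\right|>\varepsilon\Delta\right)\le\frac{9}{\varepsilon^2\gamma mn},$$
$$\text{(b)}\quad P\big(\|E\|_2>3s\sqrt n\big)\le e^{-n/10}.$$

Thus the noise adds energy of order $s^2mn$, while its squared spectral norm is at most of order $s^2n$.

### 4.3 The Increase in Stable Rank

**Theorem 4.4.** *Let $A\neq0$ satisfy $S_r(A)\le\big(\frac{\kappa}{30L}\big)^2m$. Under Assumption 4.2, with probability at least $1-e^{-n/10}-36/(\gamma mn)$,*
$$S_r(\tilde A)\ge\Big(1+\frac{\kappa}{5L^2}\Big)S_r(A).\tag{3}$$

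The theorem assumes neither a power law nor a spectral gap. Both settings of [1] are special cases.

**Corollary 4.5.** *Under Assumption 4.2, inequality (3), and hence $(*)$, holds with high probability in each of the following cases.*

1. *$A$ satisfies Assumption 4.1 with $r^\alpha>(30L/\kappa)^2$. This includes $r\to\infty$.*
2. *$A$ is the embedding matrix of Lemma 3.1, the token probabilities follow Zipf's law, and $d,N\to\infty$.*

The proof of Theorem 4.4 uses only that the errors are independent and centered, lie in intervals of length $s$, and have *average* variance $B$. It therefore also covers stochastic rounding and block-wise steps of size at most $s$, with $\kappa>0$ defined by that average.

The constant is crude. For $L=7$ and $\kappa=1/12$, the hypothesis reads $S_r(A)\le m/2520^2$, so the result is asymptotic in nature. We next find the correct constant for power-law spectra.

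### 4.4 Exact Threshold under Power-Law Decay

For a short head, we replace the triangle inequality by a bound in which the squared norms add.

**Lemma 4.6.** *Suppose that $\sigma_k(A)\le\sigma_1(A)/(1+\sqrt{m/n})$ for some fixed $k$ and all large $m$. Under Assumption 4.2, with high probability,*
$$\|\tilde A\|_2^2\le(1+o(1))\Big(\|A\|_2^2+B(\sqrt m+\sqrt n)^2\Big).$$

Combining this with Lemma 4.3(a) gives the corrected main theorem.

**Theorem 4.7.** *Let $m\to\infty$ with $m/n\to c\in[0,1]$. The inequality $S_r(\tilde A)>S_r(A)$ holds with high probability for every sequence satisfying Assumptions 4.1 and 4.2 with the given parameters if and only if*
$$r^\alpha>(1+\sqrt c)^2.$$
*In particular, if $r\ge4$, it holds with high probability for all $\alpha$, $L$ and $\kappa$, with no condition on $m/n$.*

The threshold compares two stable ranks. For fixed $r$, the signal has stable rank about $mr^{-\alpha}$, and the noise has stable rank about $m/(1+\sqrt c)^2$. An increase is guaranteed exactly when the noise is the flatter of the two.

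## 5 Counterexamples

Theorem 4.7 shows that the condition on $r$ is necessary. The next result justifies our other two changes to the statement in [1]: the noise model and the probabilistic conclusion. It is proved in Appendix E.

**Proposition 5.1.**

1. *Let $L\ge1$, $\alpha>1$, $r>(2L)^{2/\alpha}$ and $m\ge r^{1+\alpha}$. Some $m\times m$ matrix with the exact profile of Assumption 4.1 has $S_r(Q_s(A))<S_r(A)$.*
2. *Let $L=7$, $\alpha=12$ and $r=m=n=2^j$ with $j\ge1$. There is a random $A$ with the exact profile for which $S_r(Q_s(A))=1<S_r(A)$ always holds. Its rounding errors are centered and uncorrelated, with common variance $\kappa_ms^2$, where $\kappa_m$ has a positive limit.*
3. *Let $A$ have rank at least $2$, and let the errors be independent and uniform on $[-s/2,s/2]$. Then $S_r(\tilde A)<S_r(A)$ with positive probability.*

Part 1 refutes the statement as written, for example with $L=7$, $\alpha=2$, $r=15$ and $m=4096$. Part 2 shows that conditions on the mean and variance alone do not repair it.

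The argument in [1] breaks down where it concludes that the tail energy grows by a larger factor than the head energy. The estimates invoked there are upper bounds on the absolute values of relative errors. They give neither the sign of a change nor a lower bound on its size.

## 6 Conclusion and Future Work

At a fixed bit-width, independent quantization noise adds at least a fixed fraction of a matrix's energy. When the stable rank is small, the squared spectral norm cannot grow by as large a factor, and the stable rank increases. For power-law spectra, the guarantee extends exactly to $r^\alpha>(1+\sqrt c)^2$.

For rounding to the nearest grid point, a power-law spectrum is insufficient. It would be useful to find conditions on the entries of trained matrices under which the conclusion holds for that quantizer too.

## References

[1] J. Huang, W. Fang, Z. Tang, Y. Wang, X. Kang, Y. Zheng, B. Li and X. Chu. On the spectral flattening of quantized embeddings. arXiv:2602.00969, 2026.

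[2] H. Cao et al. Metis: Training LLMs with FP4 quantization. arXiv:2509.00404, 2025.

[3] L. Ma, T. Yu and P. Drineas. Stochastic rounding increases small singular values. arXiv:2606.00312, 2026.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[5] R. A. Vitale. Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.* 128, 2000.

[6] J. A. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365, 2026.

[7] Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields* 78, 1988.

[8] D. Davis and D. Drusvyatskiy. When do spectral gradient updates help in deep learning? arXiv:2512.04299, 2025.

[9] R. M. Gray and T. G. Stockham. Dithered quantizers. *IEEE Trans. Inform. Theory* 39, 1993.

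[10] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[11] G. Dexter, C. Boutsikas, L. Ma, I. C. F. Ipsen and P. Drineas. Stochastic rounding implicitly regularizes tall-and-thin matrices. arXiv:2403.12278, 2024.

[12] I. C. F. Ipsen and A. K. Saibaba. Stable rank and intrinsic dimension of real and complex matrices. arXiv:2407.21594, 2024.

[13] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121, 1999.

[14] A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234, 2023.

[15] T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34, 2024.

[16] B. Collins and Y. Yamagishi. A Sudakov–Fernique proof of Lehner-type edge bounds for matrix-valued GUE sums. arXiv:2606.21137, 2026.

## Appendix A. More Related Works

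### A.1 Rounding and the Spectral Tail

The question, the power-law model and the picture of a noise floor that lifts the tail come from [1]. Dexter et al. [11] proved that stochastic rounding bounds the smallest singular value of a tall matrix away from zero. Ipsen and Saibaba [12] study the stable rank under deterministic perturbations.

The closest rigorous work is by Ma, Yu and Drineas [3]. They bound the expected gain in tail energy from below by contour integration, assuming a spectral gap and small noise. They also compare the gain in total energy with the gain at the top of the spectrum. The expectation identity behind Lemma 4.3(a) is their Theorem 4. Lemma 4.3(b) is the standard net bound [10, Section 4.4], which is also their Lemma 4.4. Our addition is to combine these facts with (2), which removes the need for a perturbation expansion.

### A.2 Sharp Bounds on Spectral Norms

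Inequality (5) below is an edge bound of the type given by Lehner's formula [13]. General bounds of this type appear in [14] for Gaussian matrices and in [15] for independent sums. The comparison process we use is the classical one of Chevet and Gordon [10, Section 7.3]. Collins and Yamagishi [16] also derive Lehner-type bounds from Sudakov–Fernique with a deterministic shift. We claim no novelty for the method of Lemma 4.6. To our knowledge, the threshold in Theorem 4.7 is new.

## Appendix B. Math Proof of Low Stable Rank of Embeddings

**Proof of Lemma 3.1.** Let $N_1$ count the occurrences of the first token. Then $\|\mathbf X\|_F^2=N$ and $\|\mathbf X\|_2^2\ge\|\mathbf X^Tv_1\|_2^2\ge N_1$. The variable $N_1$ has mean $Np_1$ and variance at most $Np_1$. Chebyshev's inequality gives $P(N_1<Np_1/2)\le4/(Np_1)$. ∎

## Appendix C. Math Proof of the Increase in Stable Rank

If $A$ is random, we condition on it here and in Appendix D.

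**Proof of Lemma 4.3.** (a) Write
$$\|\tilde A\|_F^2-\|A\|_F^2=\sum_{i,j}(2a_{ij}+e_{ij})\,e_{ij}.$$
The terms are independent, and the sum has mean $Bmn=\Delta\|A\|_F^2$. Since $|2a_{ij}+e_{ij}|\le3Ls$, its variance is at most $9L^2s^2Bmn=9B^2mn/\gamma$. Apply Chebyshev's inequality with deviation $\varepsilon Bmn$.

(b) Take maximal $\frac14$-separated subsets of the unit spheres of $\mathbb R^m$ and $\mathbb R^n$. They are $\frac14$-nets, and comparing volumes bounds their sizes by $9^m$ and $9^n$. Replacing the top singular vectors $x,y$ of $E$ by their nearest net points changes $x^TEy$ by at most $\frac12\|E\|_2$. Hence $\|E\|_2\le2\max x^TEy$, where the maximum is over the nets.

For fixed unit vectors, $\sum_{i,j}x_i^2y_j^2=1$, so Theorem 2.1 gives $P(x^TEy\ge\frac32s\sqrt n)\le e^{-9n/2}$. The union bound is at most $81^ne^{-9n/2}\le e^{-n/10}$. ∎

**Proof of Theorem 4.4.** Apply Lemma 4.3 with $\varepsilon=\frac12$. With the stated probability,
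$$\frac{\|\tilde A\|_F^2}{\|A\|_F^2}\ge1+\frac\Delta2
\qquad\text{and}\qquad
\frac{\|E\|_2^2}{\|A\|_2^2}\le\frac{9s^2n}{\|A\|_2^2}=\frac{9\Delta\,S_r(A)}{\kappa m}\le\frac{\gamma\Delta}{100}.$$
By (2), $\gamma\le\min(\Delta,1)$. The triangle inequality therefore gives
$$\frac{\|\tilde A\|_2^2}{\|A\|_2^2}\le\Big(1+\frac{\sqrt{\gamma\Delta}}{10}\Big)^2\le1+\frac\Delta5+\frac\Delta{100}\le1+\frac\Delta4.$$
Dividing, we obtain
$$\frac{S_r(\tilde A)}{S_r(A)}\ge\frac{1+\Delta/2}{1+\Delta/4}=1+\frac{\Delta}{4+\Delta}\ge1+\frac\gamma5.\qquad∎$$

**Proof of Corollary 4.5.** In case 1, choose a fixed $k\le r$ with $k^\alpha>(30L/\kappa)^2$. By (1), the hypothesis of Theorem 4.4 holds for large $m$. In case 2, Lemma 3.1 gives $S_r(\mathbf X)\le2\zeta(\alpha)$ with high probability, while $m=\min(d,N)\to\infty$. Theorem 4.4 applies again. ∎

## Appendix D. Math Proof of the Exact Threshold

**Proof of Lemma 4.6.** Rescale so that $\|A\|_2=1$. Put
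$$b=\sqrt{m/n},\qquad \rho=(1+b)^{-2},\qquad t=Bn.$$
We are given $\sigma_k^2\le\rho$, and must show that $\|\tilde A\|_2^2\le(1+o(1))(1+t/\rho)$.

*Step 1: Gaussian noise.* Let $G\in\mathbb R^{m\times n}$ and $g\in\mathbb R^{m+n}$ have independent standard Gaussian entries. Let $z=(x,y)$ range over pairs of unit vectors in $\mathbb R^m\times\mathbb R^n$. For two such pairs,
$$\|z-z'\|_2^2-\|xy^T-x'y'^T\|_F^2=2(1-\langle x,x'\rangle)(1-\langle y,y'\rangle)\ge0.$$
Theorem 2.2 therefore gives
$$M\triangleq\mathbb E\|A+\sqrt B\,G\|_2\le\mathbb E\max_z\big(x^TAy+\sqrt B\,g^Tz\big).\tag{4}$$
The same comparison without $A$ gives $\mathbb E\|G\|_2\le2\sqrt n$.

Fix $w>1$, take $p,q>0$ with $pq=w$, and set
$$K=\begin{pmatrix}pI_m&-A\\-A^T&qI_n\end{pmatrix},\qquad\Gamma=\sum_{i=1}^m\frac{B}{w-\sigma_i^2}.$$
In singular vector bases, $K$ splits into $qI_{n-m}$ and the blocks $\begin{pmatrix}p&-\sigma_i\\-\sigma_i&q\end{pmatrix}$. Hence $K$ is positive definite, and
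$$B\operatorname{tr}K^{-1}=(p+q)\Gamma+(1-b^2)t/q.$$
Completing the square gives
$$x^TAy+\sqrt B\,g^Tz=\frac{p+q}2-\frac12z^TKz+\sqrt B\,g^Tz\le\frac{p+q}2+\frac B2\,g^TK^{-1}g.$$
By (4), $2M\le(1+\Gamma)(q+w/q)+(1-b^2)t/q$. Minimizing over $q>0$ yields
$$M^2\le(1+\Gamma)^2w+(1+\Gamma)(1-b^2)\,t.\tag{5}$$

*Step 2: Choice of $w$.* Define the following functions of $t\ge0$:
$$w_0=\max(1,\rho+bt),\qquad\Gamma_0=\frac{b^2t}{w_0-\rho}\le b,\qquad f(t)=(1+\Gamma_0)^2w_0+(1+\Gamma_0)(1-b^2)t.$$
For $t\ge t_0\triangleq(1-\rho)/b$, we have $\Gamma_0=b$ and
$$f(t)=(1+b)^2(\rho+t)=1+t/\rho.$$
On $[0,t_0]$ we have $w_0=1$, so $f$ is a convex quadratic. It agrees with $1+t/\rho$ at both endpoints. Thus $f(t)\le1+t/\rho$ for all $t\ge0$.

Take $w=w_0+t/\sqrt n$. Each of the first $k$ terms of $\Gamma$ is at most $B/(w-1)\le1/\sqrt n$. The remaining terms sum to at most $Bm/(w_0-\rho)=\Gamma_0$. Since $\Gamma_0\le1$, inequality (5) gives
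$$M^2\le\Big(1+\frac k{\sqrt n}\Big)^2\Big(f(t)+\frac{4t}{\sqrt n}\Big)\le(1+o(1))(1+t/\rho),$$
uniformly in $t$.

*Step 3: Bounded noise.* Apply Theorem 2.3 with $R=s/2=\frac12\sqrt{B/\kappa}$ and $u=2\log n$. With probability at least $1-2/n$,
$$\|\tilde A\|_2\le M+O\big(\sqrt B\,n^{1/4}\sqrt{\log n}\big)=M+o(\sqrt t).$$
Since $t\le1+t/\rho$, the lemma follows. ∎

**Proof of Theorem 4.7.** *Sufficiency.* Choose a fixed $k\le r$ and a constant $\theta<1$ with $k^{-\alpha}(1+\sqrt c)^2<\theta$. The hypothesis of Lemma 4.6 then holds. By (1), for large $m$,
$$\frac{B(\sqrt m+\sqrt n)^2}{\|A\|_2^2}=\Delta\,\frac{S_r(A)}m\Big(1+\sqrt{m/n}\Big)^2\le\theta\Delta.$$
Apply Lemma 4.6, and Lemma 4.3(a) with $\varepsilon=(mn)^{-1/4}$. With high probability,
$$\frac{S_r(\tilde A)}{S_r(A)}\ge(1-o(1))\frac{1+\Delta}{1+\theta\Delta}\ge(1-o(1))\frac{1+\gamma}{1+\theta\gamma}>1,$$
where the second inequality uses (2).

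If $r\ge4$, then $r^\alpha>4\ge(1+\sqrt{m/n})^2$. The same argument works with $k=4$ and any $\theta\in(4^{1-\alpha},1)$, whether or not $m/n$ converges.

*Necessity.* Suppose that $r^\alpha\le(1+\sqrt c)^2$. If $r=1$, take $A=[\,I_m\ \ 0\,]$. Its stable rank is $m$ and cannot increase.

If $r\ge2$, then $c>0$. Let $E$ have i.i.d. entries with any fixed law allowed by Assumption 4.2 for $s=1/L$. By the law of large numbers and Theorem 2.4, there are deterministic positive numbers $\varepsilon_m\to0$ such that, with high probability, $\|E\|_2>1$ and
$$\frac{(\|E\|_F+\sqrt m)^2}{(\|E\|_2-1)^2}\le\frac{(1+\varepsilon_m)\,m}{(1+\sqrt c)^2}.\tag{6}$$
Let $A$ be the rectangular diagonal matrix with $a_{11}=1$ and
$$a_{kk}=(1+\varepsilon_m)\min(k,r)^{-\alpha/2}\qquad(k\ge2).$$
It satisfies Assumption 4.1. For large $m$ we have $a_{\max}=\|A\|_2=1$, so $s=1/L$ and $\|A\|_F\le\sqrt m$. The left side of (6) therefore bounds $S_r(A+E)$ from above. However, $S_r(A)\ge(1+\varepsilon_m)^2mr^{-\alpha}$, which exceeds the right side of (6). The stable rank thus decreases with high probability. ∎

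## Appendix E. Math Proof of the Counterexamples

**Proof of Proposition 5.1.** *Part 1.* Let $A$ be diagonal with $a_{kk}=\min(k,r)^{-\alpha/2}$, so that $s=1/L$. For $k\ge r$, the entry $a_{kk}$ is smaller than $s/2$ and rounds to zero. Hence
$$S_r(Q_s(A))\le\operatorname{rank}Q_s(A)<r\le mr^{-\alpha}\le S_r(A).$$

*Part 2.* Let $h_1,\dots,h_m\in\{\pm1\}^m$ be the columns of a Sylvester–Hadamard matrix, with $h_1$ the all-ones vector. Put
$$A_0=\sum_{k=1}^mk^{-6}h_kh_k^T,\qquad\eta=\sum_{k=2}^mk^{-6}<0.02.$$
The singular values of $A_0$ are $mk^{-6}$. Its entries lie in $[1-\eta,1+\eta]$, and its diagonal entries equal $1+\eta$. Thus $s=(1+\eta)/7$ and $2\eta<s/2$. Every entry rounds to $1+\eta$, so $Q_s(A_0)$ has rank one. The error is
$$E_0=\eta\,h_1h_1^T-\sum_{k=2}^mk^{-6}h_kh_k^T.$$

Let $A=UA_0W$, where $U$ and $W$ are independent uniform signed permutation matrices. Then $A$ has the same singular values as $A_0$, and $Q_s(A)=UQ_s(A_0)W$ has rank one. The random signs make the entries of the error $UE_0W$ centered and uncorrelated. The random permutations give them the common variance
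$$\|E_0\|_F^2/m^2=\eta^2+\sum_{k=2}^mk^{-12}.$$
Both this variance and $s^2$ converge to positive limits.

*Part 3.* Let $x,y$ be top singular vectors of $A$, and let $0<\varepsilon<s/2$. Adding $E_0=\varepsilon xy^T$ increases $\sigma_1$ and leaves the other singular values unchanged. It therefore strictly decreases
$$S_r(A)=1+\sum_{k\ge2}\sigma_k^2/\sigma_1^2.$$
By continuity, the same holds for all errors in a neighborhood of $E_0$. Since $E_0$ lies in the interior of $[-s/2,s/2]^{m\times n}$, this neighborhood has positive probability. ∎
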